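# How Far Can Noisy DPO Go? A Sharp Ceiling on Rewards Learned from Flipped Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Random preference flips bias direct preference optimization (DPO), and so does label smoothing. The usual account of this bias treats one pair of responses at a time, and suggests that flips of rate $\epsilon$ cap implicit reward gaps at $\log\frac{1-\epsilon}{\epsilon}$. A policy, however, must fit all pairs with a single reward function. We ask what the cap becomes in that case.

We solve this problem for the population loss over tabular policies, with arbitrary preferences and an arbitrary reference policy. The learned reward is always dominated in convex order by one compactly supported law, whose density is a principal eigenfunction of the logistic kernel. The bound is sharp, even among Bradley–Terry–Luce models. In particular, the supremum of the reward gap is $\pi^2/\sqrt{12\epsilon}+O(1)$. As preferences become decisive, the learned policy comes within total variation $\beta+1/N$ of best-of-$N$ sampling, where $\beta$ is the KL coefficient and $N\sim\pi/(\sqrt6\,\beta\epsilon)$ for small $\epsilon$. We also prove that, at a fixed $\beta$, label smoothing never improves the population policy's win rate.

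## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by fitting a logistic model to preferences between responses drawn from a supervised fine-tuned (SFT) policy. The scores in this model, called implicit rewards, determine how much probability each response gains or loses.

Chowdhury, Kini and Natarajan (2024) study DPO when each label is flipped with probability $\epsilon$. They point out that its label-smoothed variant, conservative DPO (cDPO), is biased. They propose an unbiased loss, robust DPO (rDPO), and analyze it when $\epsilon$ is known exactly. This leaves a basic question about the methods they compare: *what is learned when some of the noise stays uncorrected?* That is the situation of DPO, of cDPO, and of rDPO with an underestimated flip rate.

With two responses, the learned reward gap is the noisy log-odds, which is at most $\log\frac{1-\epsilon}{\epsilon}$. With more responses, gaps add up along chains, so the noisy log-odds generally cannot all be matched. Comparisons between neighbors push rewards apart, while flipped comparisons between distant responses pull them together. We determine where these forces balance.

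**A sharp ceiling.** The three losses form one family, indexed by an effective flip rate $\eta$. We construct a law $Z_\eta$ that dominates every learned reward in convex order. This gives the exact suprema of the reward range, variance and margin. At $\eta=0.01$, the supremum of the range lies between $24.2$ and $28.5$, whereas the pairwise calculation gives $4.6$.

**The learned policy.** More residual noise shrinks every reward gap, which orders cDPO, DPO and rDPO by performance. For decisive preferences, the policy has a universal limit that is close to best-of-$N$ sampling when $\beta$ is small.

**Polynomial curvature.** Bounding curvature through the reward range gives only $e^{-O(1/\sqrt\eta)}$. We show that the worst-case curvature at the optimum is $\Theta(\eta^{3/2})$.

### 1.1 Related Work

The single-pair calculation appears in Mitchell (2023). Qu et al. (2026) derive the pointwise optimum under noise, and Xu et al. (2026) obtain $\log\frac{1-\epsilon}{\epsilon}$ as the reward gap at the fixed point of mean-field margin dynamics. For the joint fit, it is known that responses are ordered by Borda count (Siththaranjan et al., 2024) and that the fit is a KL projection (Pukdee et al., 2026). Chen et al. (2026) study its dependence on the sampling policy. To our knowledge, its extremal size and shape under flips have not been determined.

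The closest work is on reward collapse (Song et al., 2023). There, rewards are constrained to $[0,1]$ and trained on noiseless rankings, and their distribution has a prompt-independent limit. Our rewards are unconstrained, and the length of their support is the main unknown. We also prove that the limit is extremal among all preference models. In tournament theory, Moon (1963) characterized mean score sequences by majorization. Aldous and Kolesnik (2018) remark on how little is known about the inverse map from scores to Bradley–Terry strengths. Lemmas 3.1 and 3.2 show that this map preserves two natural orders.

Several of our tools have precedents. Fetecau et al. (2011) reduce swarm equilibria to a principal eigenvalue problem. The leading asymptotics of such eigenvalues on long intervals are classical (Widom, 1961). Our use of log-concavity follows Brascamp and Lieb (1976), and the monotone eigenvector in Appendix A.5 is the phenomenon behind spectral seriation (Atkins et al., 1998). Gui et al. (2024) relate best-of-$N$ to exponential tilts of the rank.

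## 2 Background and Problem Setup

We fix a prompt and omit it from the notation. The response set is finite with at least two elements, and the SFT policy $\mu$ has full support. Responses $a,b$ are drawn independently from $\mu$, and $a$ is preferred with probability $p(a,b)=1-p(b,a)$. The *win rate* of $a$ is $w(a)=\mathbb E_{b\sim\mu}\,p(a,b)$. We allow any $p$. The Bradley–Terry–Luce (BTL) model is the case $p(a,b)=\sigma(r^*(a)-r^*(b))$, where $\sigma(z)=1/(1+e^{-z})$.

**Policy Class.** Tabular softmax policies can be written as $\pi_f\propto\mu e^{f/\beta}$, where $\beta>0$ and the implicit reward $f$ is centered: $\mathbb E_\mu f=0$. Under BTL, the optimal policy $\pi^*=\pi_{r^*}$ maximizes
$$J(\pi_f)=r^*(\pi_f)-\beta\,\mathrm{KL}(\pi_f\|\mu),\qquad r^*(\pi_f):=\mathbb E_{\pi_f}r^*.$$
An undecorated $\pi$ always denotes the constant.

**Preference Noise.** Each label is flipped with probability $\epsilon\in[0,1/2)$. Let $z$ be the implicit reward of the observed winner minus that of the observed loser, and let $\ell(z)=-\log\sigma(z)=\log(2\cosh\frac z2)-\frac z2$. For an assumed flip rate $\alpha\in[0,1/2)$, the three losses are as follows.

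| Method | Loss | Effective flip rate $\eta$ |
|---|---|---|
| DPO | $\ell(z)$ | $\epsilon$ |
| cDPO | $(1-\alpha)\ell(z)+\alpha\ell(-z)$ | $\epsilon+\alpha-2\epsilon\alpha$ |
| rDPO | $\frac{(1-\alpha)\ell(z)-\alpha\ell(-z)}{1-2\alpha}$ | $\frac{\epsilon-\alpha}{1-2\alpha}$ |

Flipping, smoothing and de-biasing each rescale only the linear part of $\ell$. With $\rho=1-2\eta$ and $\Delta f=f(a)-f(b)$, each population loss therefore equals
$$\mathcal L_\eta(f)=\mathbb E_{a,b}\Big[\log\big(2\cosh\tfrac{\Delta f}{2}\big)-\rho\big(p(a,b)-\tfrac12\big)\Delta f\Big].$$
Unless stated otherwise, $\eta\in(0,1/2)$. On centered functions, $\mathcal L_\eta$ is strictly convex and at least $\eta\,\mathbb E|\Delta f|$. It thus has a unique centered minimizer $f_\eta$, characterized by
$$\mathbb E_b\,\sigma\big(f_\eta(a)-f_\eta(b)\big)=\eta+\rho\,w(a)\quad\text{for all }a.\tag{1}$$
In particular, $f_\eta(a)$ is an increasing function of $w(a)$. Under BTL, $f_0$ also exists and equals $r^*$ up to a constant.

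**Measures of Spread.** The range of $f$ is $\operatorname{osc}f=\sup f-\inf f$. The margin, as in Chowdhury et al. (2024), is $\mathcal M(\pi_f)=\beta^{-1}\mathbb E[(2p-1)\Delta f]$. We write $X\preceq Y$ (convex order) if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for every convex $\psi$, and we view $f$ as a random variable under $\mu$.

## 3 Our Approach: Upset Rates across Cuts

Sort the responses by increasing win rate, breaking ties arbitrarily. Lay them along $(0,1)$ as intervals of lengths $\mu(a)$. Then $w$ and $f_\eta$ become nondecreasing step functions of a *rank* $u\in(0,1)$. Define
$$(Tg)(u)=\int_0^1\sigma\big(g(u)-g(v)\big)\,dv,$$
so that (1) reads $Tf_\eta=\eta+\rho w$.

For a kernel $P$ with $P(u,v)+P(v,u)=1$, define the *upset rate* at a cut $t\in(0,1)$ by
$$U_P(t)=\frac1{t(1-t)}\iint_{v<t<u}P(v,u)\,du\,dv.$$
This is the probability that a response below the cut beats one above it. We write $U_g$ when $P(u,v)=\sigma(g(u)-g(v))$. Row averages determine upset rates, because
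$$\int_t^1\!\!\int_0^1P(u,v)\,dv\,du=\tfrac12(1-t)^2+t(1-t)\big(1-U_P(t)\big).\tag{2}$$
Hence (1) gives
$$U_{f_\eta}=\eta+\rho\,U_p\ \ge\ \eta.\tag{3}$$
The fit may be very confident about individual pairs, but it must reproduce the noise on average across every cut.

### 3.1 Two Comparison Lemmas

Let $k=\sigma'$ be the logistic density. Write $f\sqsubseteq g$ if $g-f$ is nondecreasing. For nondecreasing functions, this says that every gap of $f$ is at most the corresponding gap of $g$.

**Lemma 3.1 (Convex order).** *Let $f,g$ be bounded, centered and nondecreasing. If $U_f\ge U_g$, then $f\preceq g$. More generally,*
$$k(\operatorname{osc}f)\,\max_{t\in[0,1]}\int_t^1(f-g)\ \le\ \tfrac14\sup_t\big(U_g(t)-U_f(t)\big)_+ .$$

**Lemma 3.2 (Gaps).** *Let $f,g$ be bounded and nondecreasing. If $Tf\sqsubseteq Tg$, then $f\sqsubseteq g$.*

### 3.2 The Extremal Law

By (3) and Lemma 3.1, a function whose upset rate equals $\eta$ at every cut dominates all learned rewards. This condition is nonlinear in the function, but it is linear in the density of its values.

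**Theorem 3.3 (Extremal law).** *For each $\eta\in(0,1/2)$, there is exactly one pair consisting of a length $D=D(\eta)$ and a continuous probability density $\varphi$ on $[-D/2,D/2]$ such that*
$$\int_{-D/2}^{D/2}k(x-y)\,\varphi(y)\,dy=(1-2\eta)\,\varphi(x),\qquad |x|\le D/2.\tag{4}$$
*Let $Z_\eta$ have density $\varphi$ and quantile function $Q_\eta$, and put $b_\eta=\varphi(D/2)$. Then:*

1. *$\varphi$ is positive, even and log-concave. Moreover, $TQ_\eta(u)=\eta+\rho u$ and $U_{Q_\eta}\equiv\eta$.*
2. *The length satisfies*
$$\pi^2\sqrt{\frac{1-2\eta}{12\eta}}-4\ \le\ D(\eta)\ \le\ \frac{\pi^2}{\sqrt{12\eta}}.$$
3. *As $\eta\to0$, $Z_\eta/D(\eta)$ converges in law to the density $\frac\pi2\cos\pi x$ on $[-\frac12,\frac12]$, and $b_\eta\sim\sqrt6\,\eta/\pi$.*

We set $Z_{1/2}=0$ and $D(1/2)=0$.

## 4 Theoretical Analysis

### 4.1 The Learned Reward

Let $\delta=\sup_tU_p(t)$ be the largest upset rate of the clean preferences. Since $w$ is nondecreasing with mean $1/2$, (2) gives $\delta\le1/2$. We call preferences *decisive* when $\delta$ is small.

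**Theorem 4.1 (Ceiling).** *For every SFT policy and every preference model,*
$$Z_{\eta+\rho\delta}\ \preceq\ f_\eta\ \preceq\ Z_\eta .$$
*Consequently, with $Z'_\eta$ an independent copy of $Z_\eta$,*
$$D(\eta+\rho\delta)\le\operatorname{osc}f_\eta\le D(\eta),\qquad \operatorname{Var}f_\eta\le\operatorname{Var}Z_\eta,$$
$$\beta\mathcal M(\pi_{f_\eta})\le\mathbb E|Z_\eta-Z_\eta'|,\qquad \mathrm{KL}(\mu\|\pi_{f_\eta})\le\log\mathbb E\,e^{Z_\eta/\beta}.$$
*For fixed $\eta$, along any sequence of instances with $\delta\to0$, we have $f_\eta\to Q_\eta$ uniformly, and all four upper bounds are attained in the limit.*

**Sharpness.** A strict deterministic ranking has $\delta\le\frac12\max_a\mu(a)$. The BTL model with $K$ equally likely responses and rewards $1,\dots,K$ has $\delta\le4/K$. Both facts are checked in Appendix A.4. The upper bounds are therefore exact suprema at every $\eta$, even within BTL.

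**Effect of the Flip Rate.** As $\eta\to0$, the supremum of the range is $\pi^2/\sqrt{12\eta}+O(1)$. The examples above reach it to leading order once $K\gg1/\eta$. By the cosine limit, the supremum of the margin is asymptotic to $D(\eta)/(4\beta)$. None of the upper bounds depends on the true rewards or on the number of responses.

**Loss of Reward Information.** The limit $Q_\eta$ depends only on rank. All prompts with sufficiently decisive preferences thus receive nearly the same reward distribution, however different their true reward distributions are.

The Hessian of $\mathcal L_\eta$ at $f$ is the quadratic form $h\mapsto\mathbb E[k(\Delta f)(\Delta h)^2]$. Standard analyses replace $k(\Delta f)$ by its smallest value, which can be about $e^{-D(\eta)}$ at $f_\eta$. The cut condition (3) gives much more.

**Theorem 4.2 (Curvature at the optimum).** *For every instance and every function $h$ of the response,*
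$$\mathbb E\big[k(\Delta f_\eta)(\Delta h)^2\big]\ \ge\ \tfrac19\,\eta^{3/2}\;\mathbb E\big[(\Delta h)^2\big].$$
*The order $\eta^{3/2}$ is optimal as $\eta\to0$.*

### 4.2 The Learned Policy

**Theorem 4.3 (Residual noise never helps).** *Let $0<\eta'<\eta<1/2$, allowing $\eta'=0$ under BTL. Then*
$$f_\eta\ \sqsubseteq\ \frac{1-2\eta}{1-2\eta'}\,f_{\eta'} .$$
*At fixed $\beta$, the win rate $\mathbb E_{\pi_{f_\eta}}w$ against the SFT policy is nonincreasing in $\eta$. Under BTL, so are $r^*(\pi_{f_\eta})$ and $J(\pi_{f_\eta})$, and*
$$r^*(\pi^*)-r^*(\pi_{f_\eta})\ \ge\ \frac1\beta\int_{1-2\eta}^1\operatorname{Var}_{\pi_{sr^*}}(r^*)\,ds .$$

**Comparison of the Three Methods.** At a common $\beta$, the population policies satisfy cDPO $\le$ DPO $\le$ rDPO in each of these measures. This holds for any amount of smoothing in cDPO, provided rDPO uses $\alpha<\epsilon$ (or $\alpha\le\epsilon$ under BTL). The same order appears in the dialogue experiments of Chowdhury et al. (2024).

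The next lemma describes the top of the ranking in every instance.

**Lemma 4.4 (Top responses).** *For every response $a$,*
$$\tanh\frac{\max f_\eta-f_\eta(a)}2\le\frac{\rho\,(1-w(a))}{\eta}.$$
*If $\beta\le1$, then also $\pi_{f_\eta}(a)/\mu(a)\le\big(\frac{1-\eta}{\eta}\big)^{1/\beta}$.*

For $\beta\le1$, the pairwise cap therefore still limits how much a response can be promoted. It does not limit suppression: by Theorem 4.1, the lowest response has $\pi_{f_\eta}/\mu\le e^{-D(\eta+\rho\delta)/(2\beta)}$. The lemma also shows that the policy barely distinguishes among responses with $1-w(a)\ll\beta\eta$. We now identify this scale precisely.

For real $N\ge1$, let $\pi^{(N)}$ draw a rank with density $Nu^{N-1}$ and return the response at that rank. For integer $N$, this is best-of-$N$ sampling from $\mu$.

**Theorem 4.5 (Best-of-$N$ limit).** *Fix $\eta$ and $\beta\in(0,1)$, and let $N=1+1/(\beta b_\eta)$. Along any sequence of instances with $\delta\to0$,*
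$$\limsup\ \mathrm{TV}\big(\pi_{f_\eta},\pi^{(N)}\big)\le\beta+\frac1N .$$
*Moreover, $N\sim\dfrac{\pi}{\sqrt6\,\beta\eta}$ as $\eta\to0$.*

In this regime, the flip rate acts as a sampling budget. For small $\eta$, halving the residual noise roughly doubles $N$.

## 5 Generalizations and Extensions

**Reward Training in RLHF.** The loss $\mathcal L_\eta$ is also the population loss of a logistic reward model trained on flipped or smoothed labels. All statements about $f_\eta$ apply to that model unchanged.

**Other Policy Classes.** A log-linear or neural policy need not reach $f_\eta$. It can exceed the ceiling, however, only by missing a very simple improvement.

**Lemma 5.1.** *Let $f$ be any centered implicit reward. Then either $f\preceq Z_\eta$, or $\mathcal L_\eta$ can be strictly decreased by narrowing one gap between consecutive values of $f$, leaving its ranking unchanged.*

**Finite Data.** The extremal law already appears with one noisy label per pair.

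**Theorem 5.2.** *Let $K\ge2$ responses be strictly ranked. Label each pair once, with independent flips of rate $\epsilon$, and suppose that $\tau:=3\sqrt{(\log K)/K}<\min(\epsilon,\frac12-\epsilon)$. With probability at least $1-2/K$, the empirical DPO loss has a centered minimizer $\hat f$, and under the uniform distribution*
$$Z_{\epsilon+\tau}\preceq\hat f\preceq Z_{\epsilon-\tau}.$$

**Over-correction.** If rDPO uses $\alpha>\epsilon$, then $\eta<0$ and there is no ceiling. For a strict ranking and a cut $t$ between two responses, $\mathcal L_\eta(c\mathbf 1_{(t,1)})=2\eta t(1-t)c+O(1)$, which tends to $-\infty$ as $c\to\infty$.

**Conclusion.** Uncorrected flips confine the implicit reward to an interval of length of order $\eta^{-1/2}$, and one eigenfunction describes the extreme case. Our results rely on drawing both responses independently from the same policy, or on comparing all pairs. We have run no experiments, and how closely trained language models approach this law remains open.

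## References

- D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. arXiv:1811.06662, 2018.
- J. Atkins, E. Boman and B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.*, 1998.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Y. Chen, Y. He, M. Jordan and F. Yao. How sampling shapes LLM alignment. arXiv:2602.12180, 2026.
- S. R. Chowdhury, A. Kini and N. Natarajan. Provably robust DPO: Aligning language models with noisy feedback. *ICML*, 2024.
- R. Fetecau, Y. Huang and T. Kolokolnikov. Swarm dynamics and equilibria for a nonlocal aggregation model. *Nonlinearity*, 2011.
- L. Ford. Solution of a ranking problem from binary comparisons. *Amer. Math. Monthly*, 1957.
- L. Gui, C. Gârbacea and V. Veitch. BoNBoN alignment for large language models and the sweetness of best-of-n sampling. *NeurIPS*, 2024.
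- E. Mitchell. A note on DPO with noisy preferences and relationship to IPO. 2023.
- J. Moon. An extension of Landau's theorem on tournaments. *Pacific J. Math.*, 1963.
- R. Pukdee, M.-F. Balcan and P. Ravikumar. What does preference learning recover from pairwise comparison data? arXiv:2602.10286, 2026.
- H. Qu, Y. Li and X. Yuan. Metadata-free meta-reweighted direct preference optimization under noisy preference labels. arXiv:2607.09796, 2026.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning. *ICLR*, 2024.
- Z. Song, T. Cai, J. Lee and W. Su. Reward collapse in aligning large language models. arXiv:2305.17608, 2023.
- H. Widom. Extreme eigenvalues of translation kernels. *Trans. Amer. Math. Soc.*, 1961.
- X. Xu, M. S. Seyfioglu and K. Bouyarmane. Margin dynamics for large language model alignment. arXiv:2611.21766, 2026.

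# Appendix

## A Missing Details

The density $k$ is even, log-concave and strictly decreasing on $[0,\infty)$. It satisfies $|k'|\le k\le1/4$. Its variance is $\pi^2/3$, and its characteristic function is $\hat k(\omega)=\pi\omega/\sinh\pi\omega$. We use three classical results.

- **Hardy–Littlewood–Pólya.** For bounded, centered, nondecreasing $f,g$ on $(0,1)$, we have $f\preceq g$ if and only if $\int_t^1f\le\int_t^1g$ for all $t$.
- **Jentzsch.** An integral operator with a continuous, strictly positive kernel on a compact interval has a simple positive eigenvalue that exceeds all others in modulus. Its eigenfunction is continuous and strictly positive.
- **Prékopa.** Marginals of log-concave functions are log-concave.

### A.1 Proof of Lemma 3.1

Put $h=f-g$ and $H(x)=\int_x^1h$, so that $H(0)=H(1)=0$. If $\max H=0$, the inequality is trivial. Otherwise, let $M=H(t)>0$ be the maximum. For $v<t<u$, both $f(u)-f(v)$ and $g(u)-g(v)$ are nonnegative. Concavity of $\sigma$ on $[0,\infty)$ gives
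$$\sigma(f(u)-f(v))-\sigma(g(u)-g(v))\ge\kappa(u,v)\big(h(u)-h(v)\big),\tag{5}$$
where $\kappa(u,v)=k(f(u)-f(v))\ge m:=k(\operatorname{osc}f)$.

Fix $v<t$. The function $\kappa(\cdot,v)$ is nonincreasing on $(t,1)$, so its superlevel sets are intervals $(t,x)$, up to endpoints. On each of them, $\int_t^xh=M-H(x)\ge0$. At levels below $m$, the interval is $(t,1)$ and the integral is $M$. Integrating over levels yields
$$\int_t^1\kappa(u,v)h(u)\,du\ge mM.$$

Likewise, for fixed $u>t$, the function $\kappa(u,\cdot)$ is nondecreasing on $(0,t)$, and $-\int_x^th=M-H(x)\ge0$. Hence $-\int_0^t\kappa(u,v)h(v)\,dv\ge mM$.

Integrating (5) over $v<t<u$ now gives
$$t(1-t)\big(U_g(t)-U_f(t)\big)\ge t\,mM+(1-t)\,mM=mM.$$
This proves the inequality. If $U_f\ge U_g$, it forces $H\le0$, which means $f\preceq g$. ∎

### A.2 Proof of Lemma 3.2

Let $\Phi h=h-Th$. We first show that
$$0\sqsubseteq h\sqsubseteq\tilde h\quad\Longrightarrow\quad0\sqsubseteq\Phi h\sqsubseteq\Phi\tilde h.\tag{6}$$
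Up to a constant, $\Phi h(u)=\int_0^1\Gamma(h(u)-h(v))\,dv$, where $\Gamma(z)=z-\sigma(z)+\frac12$. The function $\Gamma$ is odd and increasing, and it is convex on $[0,\infty)$. For $u'<u$, consider $\Gamma(h(u)-h(v))-\Gamma(h(u')-h(v))$.

- If $v$ lies between $u'$ and $u$, it equals $\Gamma(x)+\Gamma(y)$, where $x,y\ge0$ are the gaps of $h$ between $v$ and the two points.
- Otherwise, it equals $\Gamma(x+y)-\Gamma(y)$, where $x=h(u)-h(u')$ and $y\ge0$ is the gap between $v$ and the nearer point.

Both expressions are nonnegative and nondecreasing in $x$ and $y$. This proves (6).

Now set $h_0=0$ and $h_{j+1}=\Phi h_j+Tf$. Since $0\sqsubseteq Tf\sqsubseteq Tg$ and $\Phi g+Tg=g$, induction using (6) gives $0\sqsubseteq h_j\sqsubseteq g$. Let $R=\max(\operatorname{osc}f,\operatorname{osc}g)$. The errors $e_j=h_j-f$ satisfy
$$e_{j+1}(u)=e_j(u)-\int_0^1c_j(u,v)\big(e_j(u)-e_j(v)\big)\,dv,$$
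where $c_j\in[k(R),\frac14]$ is a divided difference of $\sigma$. Thus $e_{j+1}(u)-k(R)\int e_j$ is a nonnegative combination of values of $e_j$ with total weight $1-k(R)$. It follows that $\operatorname{osc}e_j\to0$. Letting $j\to\infty$ in $g-f=(g-h_j)+e_j$ shows that $g-f$ is nondecreasing. ∎

### A.3 Proof of Theorem 3.3

For any $D>0$, let $\mathcal K_D$ be the operator with kernel $k(x-y)$ on $L^2(I)$, where $I=[-D/2,D/2]$. Let $\lambda=\lambda(D)$ be its principal eigenvalue, and let $\varphi$ be the positive eigenfunction with integral one. By simplicity, $\varphi$ is even. Let $Z$ have density $\varphi$.

**Eigenvalue bounds.** Multiply the identity $\int_{\mathbb R}k(x-y)\cos\omega y\,dy=\hat k(\omega)\cos\omega x$ by $\varphi(x)$ and integrate over $I$. Splitting the $y$-integral at $\pm D/2$ gives
$$(\hat k(\omega)-\lambda)\,\mathbb E\cos\omega Z=2\int_0^\infty\mathbb E\big[k(\tfrac D2-Z+y)\big]\cos\big(\omega(\tfrac D2+y)\big)\,dy .$$
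Taking $\omega=0$ shows that $\lambda<1$ and that $\frac2{1-\lambda}\mathbb E\,k(\frac D2-Z+y)$ is a probability density on $y\ge0$. Let $Y$ have this density, which is strictly decreasing. Then
$$(\hat k(\omega)-\lambda)\,\mathbb E\cos\omega Z=(1-\lambda)\,\mathbb E\cos\big(\omega(\tfrac D2+Y)\big),\tag{7}$$
and
$$\mathbb P(Y>y)\le\sup_{s\ge0}\frac{\sigma(-s-y)}{\sigma(-s)}=2\sigma(-y).\tag{8}$$
Note that $\mathbb E\cos\omega Z>0$ for $0\le\omega\le\pi/D$.

At $\omega=\pi/D$, the right side of (7) is $-(1-\lambda)\mathbb E\sin\omega Y$. This is negative, because $Y$ has a strictly decreasing density.

At $\omega=\pi/(D+4)$, we have $2\omega\le\pi/2$, and
$$\cos\big(\omega(\tfrac D2+Y)\big)=\sin\big(\omega(2-Y)\big)\ge\omega\Big[\tfrac2\pi(2-Y)_+-(Y-2)_+\Big].$$
By (8), $\mathbb E(2-Y)_+\ge2\log\cosh1>0.86$ and $\mathbb E(Y-2)_+\le2\log(1+e^{-2})<0.26$. So the right side of (7) is positive. We conclude that
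$$\hat k(\pi/D)<\lambda(D)<\hat k\big(\pi/(D+4)\big).\tag{9}$$

**Existence and uniqueness.** Rescaling to a fixed interval shows that $\lambda$ is continuous. It is strictly increasing: extending $\varphi$ by zero to a longer interval preserves its Rayleigh quotient, but the extension is not strictly positive. Also $\lambda(D)\le D/4$, and $\lambda(D)\to1$ as $D\to\infty$ by (9). Hence exactly one $D$ has $\lambda(D)=\rho$. A nonnegative eigenfunction cannot be orthogonal to $\varphi$, so it must be the principal one. This gives uniqueness in (4).

**Part 1.** Each $\mathcal K_D^n\mathbf 1$ is log-concave by Prékopa's theorem. The functions $\lambda^{-n}\mathcal K_D^n\mathbf 1$ converge uniformly to a positive multiple of $\varphi$, so $\varphi$ is log-concave.

Let $F$ be the distribution function of $Z$ and put $G(x)=\mathbb E\,\sigma(x-Z)$. By (4), $G'=\rho F'$ on $I$. By symmetry, $G(0)=F(0)=\frac12$. Thus $G=\eta+\rho F$ on $I$, which says that $TQ_\eta(u)=\eta+\rho u$. These are also the row averages of the kernel $\eta+\rho\mathbf 1\{u>v\}$, so (2) gives $U_{Q_\eta}\equiv\eta$.

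**Part 2.** Insert $1-\pi^2\omega^2/6\le\hat k(\omega)\le(1+\pi^2\omega^2/6)^{-1}$ into (9), with $\lambda=1-2\eta$.

**Part 3: the shape.** By Part 2, $2\eta\sim\pi^4/(6D^2)$. Take $\omega=s/D$ in (7), with $|s|\ne\pi$. The variables $Y$ are tight by (8), so
$$\mathbb E\cos(sZ/D)\to\frac{\cos(s/2)}{1-s^2/\pi^2}.$$
This is the characteristic function of the density $\frac\pi2\cos\pi x$ on $[-\frac12,\frac12]$. The variables $Z/D$ are symmetric and bounded, so they converge in law to it.

The densities $q_\eta(x)=D\varphi(Dx)$ are monotone on $(0,\frac12)$, so they also converge pointwise there. They stay uniformly bounded, because log-concavity gives $q_\eta(0)\le q_\eta(\frac18)^2/q_\eta(\frac14)$. Therefore
$$\varphi(0)=O(1/D),\qquad\|\varphi\|_2^2\sim\pi^2/(8D).\tag{10}$$

**Part 3: the edge value.** We have $\log\lambda(D)=\lim_n\frac1n\log\langle\mathbf 1,\mathcal K_D^n\mathbf 1\rangle$, where
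$$\langle\mathbf 1,\mathcal K_D^n\mathbf 1\rangle=\int\prod_{i=1}^nk(x_i-x_{i-1})\;\mathbf 1\{\max_i|x_i|\le D/2\}\,dx_0\cdots dx_n.$$
The integrand is jointly log-concave in $(x,D)$. By Prékopa's theorem, $\log\lambda$ is concave.

The Rayleigh quotient of $\varphi(\cdot/s)$ for $\mathcal K_{sD}$ is
$$R(s)=\frac s{\|\varphi\|_2^2}\iint k(s(x-y))\varphi(x)\varphi(y)\,dx\,dy .$$
It satisfies $R(s)\le\lambda(sD)$, with equality at $s=1$. Using that $k'$ is odd, and then the derivative of (4),
$$\iint(x-y)k'(x-y)\varphi(x)\varphi(y)\,dx\,dy=2\rho\int_Ix\varphi\varphi'\,dx=\rho\big(Db_\eta^2-\|\varphi\|_2^2\big).$$
Hence $(\log R)'(1)=Db_\eta^2/\|\varphi\|_2^2$. A concave function touched from below by a differentiable function has the same derivative at the contact point. So
$$(\log\lambda)'(D)=b_\eta^2/\|\varphi\|_2^2 .$$

By (9), $\log\lambda(D)\sim-\pi^4/(6D^2)$ as $D\to\infty$. Concavity places the derivative between the chord slopes over $[(1-\theta)D,D]$ and $[D,(1+\theta)D]$. Letting $D\to\infty$ and then $\theta\to0$ gives $(\log\lambda)'(D)\sim\pi^4/(3D^3)$. Together with (10), this yields $b_\eta^2\sim\pi^6/(24D^4)\sim6\eta^2/\pi^2$. ∎

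### A.4 Proof of Theorem 4.1

By (3), $\eta\le U_{f_\eta}\le\eta+\rho\delta$. Lemma 3.1, applied with $Q_\eta$ and $Q_{\eta+\rho\delta}$, gives both convex-order bounds. When $\delta=1/2$, the lower bound is Jensen's inequality.

The test functions $(x-c)_+$ and $(c-x)_+$ give the bounds on the range, and $x^2$ gives the variance bound. The KL bound follows from $\mathrm{KL}(\mu\|\pi_f)=\log\mathbb E_\mu e^{f/\beta}$. For the margin, $\beta\mathcal M\le\mathbb E|\Delta f_\eta|\le\mathbb E|Z_\eta-Z'_\eta|$, since $|x-y|$ is convex in each argument.

The quantitative part of Lemma 3.1 gives
$$0\le\int_t^1(Q_\eta-f_\eta)\le\frac{\rho\delta}{4k(D(\eta))}\quad\text{for all }t.$$
The functions $f_\eta$ are monotone and $Q_\eta$ is continuous, so $f_\eta\to Q_\eta$ pointwise on $(0,1)$ as $\delta\to0$. The convergence is uniform, because $|f_\eta|\le D/2$ and $Q_\eta$ runs continuously from $-D/2$ to $D/2$. This settles the limits of the range, variance and KL divergence. By (1), $w(u)\to u$ uniformly as well, so
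$$\beta\mathcal M=2\int_0^1(2w-1)f_\eta\ \to\ 2\int_0^1(2u-1)Q_\eta(u)\,du=\mathbb E|Z_\eta-Z_\eta'|.$$

Finally, we check the two examples. For a strict ranking, only the interval $[c,c+m]$ containing $t$ contributes upsets. Thus
$$U_p(t)=\frac{(t-c)(c+m-t)}{2t(1-t)}\le\frac m2,$$
where we used $\frac1{t-c}+\frac1{c+m-t}\ge\frac1t+\frac1{1-t}$. In the BTL example, $\sum_j\sigma(-|i-j|)\le\frac12+\frac2{e-1}<2$ for every $i$. Hence $t(1-t)U_p(t)\le\frac2K\min(t,1-t)$, which gives $\delta\le4/K$. ∎

### A.5 Proof of Theorem 4.2

Write $f=f_\eta$. Define a self-adjoint operator on $L^2(0,1)$ by
$$Ah(u)=\int_0^1k(f(u)-f(v))\big(h(u)-h(v)\big)\,dv .$$
It preserves the finite-dimensional space $V$ of centered functions of the response. The best constant in the theorem is the smallest eigenvalue $\gamma$ of $A$ on $V$.

By (6), $\Phi(f+sh)-\Phi f$ is nondecreasing whenever $h$ is nondecreasing and $s>0$. Dividing by $s$ and letting $s\to0$ shows that $\mathrm{Id}-A$ preserves nondecreasing functions. The spectrum of $\mathrm{Id}-A$ on $V$ lies in $[\frac34,1]$, and nondecreasing functions span $V$. Power iteration from a suitable one therefore gives a nondecreasing $h\in V\setminus\{0\}$ with $Ah=\gamma h$.

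Let $g=Q_{\eta/2}$. For $u>v$, concavity gives $k(\Delta f)\Delta g\ge k(\Delta f)(\Delta g-\Delta f)\ge\sigma(\Delta g)-\sigma(\Delta f)$. So for every cut $t$,
$$\int_t^1Ag=\iint_{v<t<u}k(\Delta f)\,\Delta g\ \ge\ t(1-t)\big(U_f(t)-\tfrac\eta2\big)\ \ge\ \tfrac\eta2\,t(1-t).$$
On the other hand,
$$0<\int_t^1g=\iint_{v<t<u}\Delta g\le D(\eta/2)\,t(1-t).$$
The function $h$ is a constant plus a nonzero nonnegative combination of indicators $\mathbf 1_{(t,1)}$. Both $g$ and $Ag$ are centered. Therefore
$$\gamma=\frac{\langle h,Ag\rangle}{\langle h,g\rangle}\ge\frac{\eta}{2D(\eta/2)}\ge\frac{\sqrt6}{2\pi^2}\,\eta^{3/2}\ge\frac{\eta^{3/2}}9 .$$

For optimality, take $h=f_\eta$ and let $\delta\to0$. The ratio of the two expectations tends to $\mathbb E[k(X)X^2]/\mathbb EX^2$, where $X=Z_\eta-Z'_\eta$. The density of $X$ is at most $\varphi(0)$, so the numerator is $O(1/D)$ by (10). The denominator is $\Theta(D^2)$ by the cosine limit. The ratio is thus $O(D^{-3})=O(\eta^{3/2})$. ∎

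### A.6 Proof of Theorem 4.3

Let $\theta=\frac{1-2\eta}{1-2\eta'}\in(0,1)$. The map $z\mapsto\sigma(\theta z)-\theta\sigma(z)$ has derivative $\theta(k(\theta z)-k(z))\ge0$. Hence $\theta Tf_{\eta'}\sqsubseteq T(\theta f_{\eta'})$. By (1), $\theta Tf_{\eta'}$ and $Tf_\eta$ differ by a constant. Lemma 3.2 now gives $f_\eta\sqsubseteq\theta f_{\eta'}\sqsubseteq f_{\eta'}$.

Put $h=f_{\eta'}-f_\eta$ and $g_s=f_\eta+sh$ for $s\in[0,1]$. Two nondecreasing functions of the rank have nonnegative covariance. So for nondecreasing $\psi$,
$$\frac d{ds}\mathbb E_{\pi_{g_s}}\psi=\frac1\beta\operatorname{Cov}_{\pi_{g_s}}(\psi,h)\ge0 .$$
Take $\psi=w$. Under BTL, $r^*$ is ordered like $w$, so we may also take $\psi=r^*$.

Under BTL, the first paragraph also gives $g_s\sqsubseteq f_{\eta'}\sqsubseteq r^*$. Since $J(\pi_g)=\mathbb E_{\pi_g}[r^*-g]+\beta\log\mathbb E_\mu e^{g/\beta}$, we get
$$\frac d{ds}J(\pi_{g_s})=\frac1\beta\operatorname{Cov}_{\pi_{g_s}}(r^*-g_s,h)\ge0 .$$

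Finally, $f_\eta\sqsubseteq\rho r^*$, so the same interpolation gives $r^*(\pi_{f_\eta})\le r^*(\pi_{\rho r^*})$. Integrating $\frac d{ds}r^*(\pi_{sr^*})=\beta^{-1}\operatorname{Var}_{\pi_{sr^*}}(r^*)$ over $[\rho,1]$ finishes the proof. ∎

### A.7 Proof of Lemma 4.4

Write $f=f_\eta$ and $x=\max f-f(a)$. For $y\ge0$, the ratio $\sigma(x-y)/\sigma(-y)=(1+e^y)/(1+e^{y-x})$ is nondecreasing in $y$, so it is at least $2\sigma(x)$. Take $y=\max f-f(b)$ and average over $b$. Applying (1) at $a$ and at a maximizer of $f$ gives
$$\eta+\rho(1-w(a))\ge2\sigma(x)\,\eta.$$
This is the first claim, because $2\sigma(x)-1=\tanh(x/2)$.

Next, let $S=\sigma(f(b)-f(a))$ with $b\sim\mu$. Then $\mathbb ES\ge\eta$ by (1), and
$$\mu(a)/\pi_f(a)=\mathbb E\big[(S/(1-S))^{1/\beta}\big].$$
For $\beta\le1$, the function of $S$ on the right is increasing and convex. Jensen's inequality gives the second claim. ∎

### A.8 Proof of Theorem 4.5

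By Theorem 4.1, the density of the rank under $\pi_{f_\eta}$ converges uniformly to a density proportional to $e^{Q_\eta/\beta}$. Passing from ranks to responses does not increase total variation. It therefore suffices to compare this limit with $Nu^{N-1}$.

Write $b=b_\eta$, $t=1-u$ and $x(t)=D/2-Q_\eta(1-t)$, so that $t=\int_0^{x(t)}\varphi(D/2-y)\,dy$. Since $\varphi$ is even and log-concave, $\varphi\ge b$. From (4) and $|k'|\le k$ we get $|\varphi'|\le\varphi$, so $\varphi(D/2-y)\le be^y$. Thus $bx(t)\le t\le b(e^{x(t)}-1)$. As $N-1=1/(\beta b)$, this gives
$$(1-t)^{N-1}\le e^{-t/(\beta b)}\le e^{-x(t)/\beta}\le(1+t/b)^{-1/\beta}.$$
The last bound shows that
$$\int_0^1e^{-x(t)/\beta}\,dt\le\frac{\beta b}{1-\beta}=\frac1{(1-\beta)(N-1)}.$$
The limiting density is therefore at least $(1-\beta)(1-\frac1N)\cdot Nu^{N-1}$ everywhere. Hence the total variation distance is at most $\beta+1/N$. The asymptotics of $N$ follow from Part 3 of Theorem 3.3. ∎

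### A.9 Proof of Lemma 5.1

Order the responses by $f$ instead of $w$. Identity (2) remains valid. At a jump point $t$ of $f$,
$$\frac d{ds}\Big|_{s=0}\mathcal L_\eta\big(f-s\mathbf 1_{(t,1)}\big)=-2\int_t^1(Tf-\eta-\rho w)=2t(1-t)\big(U_f(t)-\eta-\rho U_p(t)\big).$$
If this is negative at some jump, then slightly narrowing that gap decreases the loss.

Otherwise, $U_f\ge\eta$ at every jump. By (2), this means that
$$\int_t^1Tf\le\int_t^1(\eta+\rho u)\,du$$
at every jump. Equality holds at $t=0$ and $t=1$. Between consecutive such points, the left side is affine and the right side is concave, so the inequality holds for all $t$. Thus $U_f\ge\eta$ everywhere, and Lemma 3.1 gives $f\preceq Z_\eta$. ∎

### A.10 Proof of Theorem 5.2

Let $\hat p$ be the observed tournament, with $\hat p(a,a)=\frac12$, and let $\hat w$ be its win rates under the uniform distribution. Up to a positive factor and an additive constant, the empirical loss is $\mathcal L_0$ for $\hat p$. The $i$-th lowest response has $\mathbb E\hat w=\epsilon+(1-2\epsilon)(i-\frac12)/K$. By Hoeffding's inequality and a union bound, with probability at least $1-2/K$, all win rates lie within $\tau/3$ of their means.

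The means are increasing, so this bound survives sorting by $\hat w$. Since $1/(2K)\le\tau/6$, in rank coordinates we get
$$|\hat w(u)-\epsilon-(1-2\epsilon)u|\le\tau/2.$$
The difference inside the absolute value has integral zero. Its integral over $(t,1)$ is therefore at most $\frac\tau2\min(t,1-t)\le\tau\,t(1-t)$ in modulus. By (2), $|U_{\hat p}-\epsilon|\le\tau$.

In particular, $U_{\hat p}>0$. Suppose that some set of $j$ responses, $0<j<K$, won every comparison with its complement. The $j$ highest scorers would have at least the same total score, and (2) would force $U_{\hat p}(1-j/K)\le0$. So no such set exists, which is the condition under which the Bradley–Terry likelihood has a maximizer (Ford, 1957).

The centered maximizer satisfies $T\hat f=\hat w$. It is therefore nondecreasing, with $U_{\hat f}=U_{\hat p}\in[\epsilon-\tau,\epsilon+\tau]$. Lemma 3.1, applied with $Q_{\epsilon-\tau}$ and $Q_{\epsilon+\tau}$, gives both bounds. ∎
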